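# Half as Many Sensors as Nonlinearities: Delayed Estimation of Discrete-time Positive-slope Systems under Sensor Attacks and Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sensors are needed to estimate the state of a discrete-time Lur'e system with $r$ nondecreasing scalar nonlinearities, with no upper bound on their slopes, when up to $q$ sensors are attacked. The sensors are linear functionals of the state that we may design. The estimation error must be input-to-state stable with a linear gain, uniformly in the known inputs. If the estimate may lag the measurements by $d$ steps, then $2q+\lceil (d+1)r/(2d+1)\rceil$ sensors suffice for almost every linear part of order $n\ge r$. In particular, $2q+\lfloor r/2\rfloor+1$ sensors suffice with a delay below $r/2$. For smooth nonlinearities whose derivatives take all positive values, such as cubics, this last number is optimal: on an open set of plants of order $r$, no choice of sensors, delay and estimator does better. For the same nonlinearities, every plant with full-rank coupling matrices needs $2q+r$ sensors when no delay is allowed.

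## I. Introduction

Measurements that travel over a network can be altered before they reach an estimator. The usual protection is redundancy: one installs enough sensors that the honest ones can expose the others. Since each sensor has a cost, a designer needs to know how many are required.

For linear systems, $q$ attacked sensors can be tolerated exactly when the state can be recovered after any $2q$ sensors are removed [1], [2]. Yang, Murguia, Kuijper and Nešić [3] carried the observer bank of [2] over to discrete-time systems with positive-slope nonlinearities, using circle-criterion observers [4], [5]. Other work treats general nonlinear plants, continuous-time systems and sampled measurements [6]–[9]. These papers take the sensors as given and assume that suitable subsets satisfy an observability condition or admit observers. They do not determine how many sensors make this possible.

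A classical way to handle a nonlinearity of arbitrary slope is to regard it as an unknown input. This takes one sensor per nonlinearity, even for delayed observers [10], [11]. Annabi [12] relaxes continuous-time observer inequalities by reconstructing nonlinear terms from given outputs. The closest counting results we know are those of Sun et al. [13], [14]. They bound the number of measured nodes needed to recover the initial state of threshold, ReLU and leaky-ReLU networks from exact data. For leaky-ReLU networks of in-degree two, [14] obtains about half the nodes plus a term depending on the graph. Our setting has dense coupling, arbitrary monotone nonlinearities, noise and attacks.

In this paper, we determine how many sensors the positive-slope assumption of [3] saves. For cubic nonlinearities it saves none over the unknown-input count if the estimate is needed at once. With one step of delay, $2q+\lceil 2r/3\rceil$ designed sensors suffice for almost every plant. With a longer delay, $2q+\lfloor r/2\rfloor+1$ suffice, and no smaller number works for almost every plant of every order. To our knowledge, neither this construction nor the matching lower bound has appeared before.

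The idea is to measure the arguments of a majority of the nonlinearities, but along slightly tilted directions. If two trajectories produce the same outputs, the tilt fixes the signs of the differences between these arguments. Monotonicity then fixes the signs of the differences between the nonlinear terms. We choose the tilt so that these signs become incompatible with equal outputs within a few steps. The estimator we obtain requires a nonconvex minimization, and we make no claim that its noise gain is small.

Section II collects definitions and lemmas. Section III constructs the sensors, and Section IV the estimator. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and its induced norm, and $\|v\|_k=\max_{0\le t\le k}|v(t)|$, with $\|v\|_{-1}=0$. Index sets in subscripts select entries, rows or submatrices, and $J^c$ is the complement of $J$. The first $j$ entries of $\xi$ form $\xi_{[j]}$, and $|\xi_{[j]}|=0$ for $j\le0$. The notation $w\circ z\ge0$ means $w_iz_i\ge0$ for every $i$. A property is *generic* if it holds outside a proper algebraic subset, and hence on an open set of full measure.

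### B. Definitions and lemmas

We consider the system
$$
x^+=Ax+Gf(Hx)+\rho+\omega,\qquad y=\tilde Cx+v+a. \tag{1}
$$
Here $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $f(z)=(f_1(z_1),\dots,f_r(z_r))$. The matrices $G\in\mathbb R^{n\times r}$ and $H\in\mathbb R^{r\times n}$ have rank $r\ge1$. We call $(A,G,H)$ the *plant*. The sequence $\rho$ is known and arbitrary, $\omega$ is a disturbance, and $v$ is measurement noise. The attack $a$ is arbitrary on a fixed unknown set of at most $q$ sensors and is zero elsewhere.

**Assumption 1.** Each $f_i$ is nondecreasing.

This is the slope condition of [3]. It is all that Sections III and IV require of $f$.

**Definition 1.** Let $d\ge-1$. An *estimator with delay $d$* computes $\hat x(k)$ from an initial guess $\bar x$, the input $\rho$, and $y(0),\dots,y(k+d)$. It is *resilient* if there are $c,\gamma>0$ and $\lambda\in(0,1)$ such that
$$
|\hat x(k)-x(k)|\le c\lambda^k|\bar x-x(0)|+\gamma\big(\|v\|_{k+d}+\|\omega\|_{k+d}\big) \tag{2}
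$$
for all $k\ge0$, all $\bar x,x(0),\rho,\omega,v$, and all admissible attacks.

**Definition 2.** An *error trajectory* on $[0,\tau]$ is a pair of sequences with
$$
e(t+1)=Ae(t)+Gw(t),\qquad w(t)\circ He(t)\ge0,\qquad 0\le t<\tau .
$$
For $d\ge0$, a matrix $C$ is *$d$-determining* if there is $T\ge0$ such that every error trajectory on $[0,T+d]$ with $Ce\equiv0$ has $e(T)=0$.

If some $T$ has this property, so does every larger one. The next two lemmas are known. The first is a form of Hoffman's error bound.

**Lemma 1** [15]. *Let $\mathcal P$ be a polyhedral cone and let $\Psi,\Theta$ be linear maps. If $\Theta$ vanishes on $\mathcal P\cap\ker\Psi$, then $|\Theta z|\le c|\Psi z|$ on $\mathcal P$ for some $c$.*

**Lemma 2** [16]. *If the pair $(A,C)$ is observable and $h$ is a nonzero row of $C$, then $(A-YC,h)$ is observable for some $Y$.*

The third lemma is a robust version of a standard fact about sign vectors of orthogonal subspaces; compare [17], [18].

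**Lemma 3.** *Let $\mathcal B$ be a compact set of $j\times l$ matrices, $1\le j\le l$, all of whose $j\times j$ minors are nonzero. There is $\chi>0$ such that, for $B\in\mathcal B$, $\theta\ne0$ and $|g|\le|\theta|/\chi$,*
$$
z\circ(B^\top\theta+g)\ge0\quad\Longrightarrow\quad |z|\le\chi|Bz| .
$$

*Proof.* Otherwise, normalizing and passing to a limit gives $B\in\mathcal B$ and unit vectors $z,\theta$ with $Bz=0$ and $z\circ B^\top\theta\ge0$. The products $z_i(B^\top\theta)_i$ sum to $\theta^\top Bz=0$, so they all vanish. Any $j$ columns of $B$ are independent, so $z$ has more than $j$ nonzero entries. Thus $\theta$ is orthogonal to $j$ independent columns, a contradiction. ∎

## III. A sensor design for the attack-free case

Fix $d\ge0$ and put
$$
m=\left\lceil\frac{(d+1)r}{2d+1}\right\rceil,\qquad b=r-m,\qquad s=m-b. \tag{3}
$$
Then $s\ge1$ and $0\le b\le ds$. Let $H_1$ consist of the first $m$ rows of $H$. Split $G=[G_1\ G_2]$ and $w=(w^1,w^2)$ into blocks of sizes $m$ and $b$.

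We first eliminate $w^2$, as one does for an unknown input. For $C\in\mathbb R^{m\times n}$, let $C'$ be its first $b$ rows and $C''$ its last $s$ rows. When $C'G_2$ is invertible, set
$$
\Pi=I-G_2(C'G_2)^{-1}C',
$$
with $\Pi=I$ if $b=0$. Let $o_1,\dots,o_s$ be the rows of $C''\Pi$, and define $o_{j+s}=o_jA\Pi$ for $j\ge1$. Then $o_jG_2=0$ for all $j$. For $e\in\ker C$ we have
$$
\Pi e=e,\qquad o_1e=\dots=o_se=0,\qquad o_jAe=o_{j+s}e. \tag{4}
$$

Let $N\in\mathbb R^{m\times m}$ have rows $o_1G_1,\dots,o_mG_1$, and let $N_j$ be its first $j$ rows. Let $L\in\mathbb R^{(b+1)\times n}$ have rows $o_{s+1},\dots,o_{m+1}$. We call $(A,G,C)$ *regular* if the following hold.

- **(R1)** $C'G_2$ is invertible.
- **(R2)** All minors of $N$ are nonzero.
- **(R3)** The equations $e(t+1)=Ae(t)+Gw(t)$ for $0\le t<n$, together with $Ce(t)=0$ and $Le(t)=0$ for $0\le t\le n$, have only the zero solution.

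No sign constraint is imposed in (R3). Regularity is an open condition.

**Lemma 4.** *For a generic plant, $(A,G,H_1)$ is regular.*

*Proof.* The conditions say that finitely many rational functions are nonzero; for (R3), use a Gram determinant. It therefore suffices to give one regular triple.

Write $e=(\zeta,z)\in\mathbb R^b\times\mathbb R^{n-b}$, and set $z_j=0$ for $j>n-b$. Let $(A_0z)_j=z_{j+s}$, and let $N_0$ be an $m\times m$ matrix with no zero minor. Consider
$$
\zeta^+=w^2,\qquad z^+=A_0z+\begin{bmatrix}I\\Y\end{bmatrix}N_0w^1,\qquad Ce=(\zeta,z_1,\dots,z_s),
$$
where $Y\in\mathbb R^{(n-r)\times m}$. Here $C'G_2=I$, $o_je=z_j$ and $N=N_0$. Thus (R1) and (R2) hold. The output equations in (R3) read $\zeta=0$ and $z_1=\dots=z_{m+1}=0$. They imply (R3) if $n=r$.

Suppose $n>r$. Write $z=(0,z')$ with $z'\in\mathbb R^{n-r}$, and partition $A_0$ accordingly. The equations become
$$
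w^2=0,\qquad N_0w^1=-A_{12}z',\qquad z'^+=(A_{22}-YA_{12})z',\qquad z'_1=0 .
$$
The matrix $A_{22}$ is nilpotent. If $A_{12}z'=0$ and $A_{22}z'=0$, then $A_0z=0$, and so $z'=0$ because $s\le m$. Hence $(A_{22},A_{12})$ is observable. Row $b+1$ of $A_{12}$ is the functional $z'\mapsto z'_1$. Lemma 2 now gives a $Y$ for which (R3) holds. ∎

For $0<\eta<1$, let $P=\operatorname{diag}(\eta,\eta^2,\dots,\eta^{b+1})$. Our sensors are
$$
C_\eta=H_1-\eta^{b+3}N_{b+1}^\top PL, \tag{5}
$$
where $N$ and $L$ are computed from $(A,G,H_1)$.

**Theorem 1.** *Suppose $(A,G,H_1)$ is regular. For every sufficiently small $\eta>0$, the matrix $C_\eta$ is $d$-determining. This remains true under sufficiently small perturbations of $(A,G,H,C_\eta)$.*

*Proof.* Fix a compact neighbourhood $\mathcal U$ of $(A,G,H_1)$ consisting of regular triples. From now on, $N$ and $L$ are computed from $(A,G,C)$. They depend smoothly on $C$, and $C_\eta-H_1=O(\eta^{b+3})$. Hence, for small $\eta$, the choice $C=C_\eta$ gives a triple in the interior of $\mathcal U$ with
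$$
H_1-C=\eta^{b+3}\big(N_{b+1}^\top PL+R\big),\qquad |R|<\eta^{b+2}. \tag{6}
$$
These two facts persist under small perturbations, and we use nothing else. Below, $K\ge1$ is a sufficiently large constant that depends on $\mathcal U$ but not on $\eta$.

Take an error trajectory on $[0,n+1+d]$ with $Ce\equiv0$, and put $\xi=Le$. We show that $e(n+1)=0$.

*Step 1: one transition.* Let $e,e^+$ be consecutive states, with input $w$. Since $e^+=\Pi e^+=\Pi(Ae+G_1w^1)$,
$$
|e^+|\le K(|e|+|w^1|). \tag{7}
$$
By (4), $o_ie^+=\xi_i+(Nw^1)_i$ for $i\le b+1$. The left side is $0$ for $i\le s$ and is $\xi^+_{i-s}$ otherwise. Therefore
$$
|\xi_{[j]}+N_jw^1|=|\xi^+_{[j-s]}|,\qquad 1\le j\le b+1. \tag{8}
$$
We claim that, for these $j$,
$$
|\xi_{[j]}|>K\eta|e|\quad\Longrightarrow\quad |\xi_{[j]}|+|w^1|\le K|\xi^+_{[j-s]}|. \tag{9}
$$

Put $\theta=(\eta\xi_1,\dots,\eta^j\xi_j)$, so that $|\theta|\ge\eta^j|\xi_{[j]}|$. From (6) and $Ce=0$,
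$$
\eta^{-(b+3)}H_1e=N_j^\top\theta+g_0,\qquad |g_0|\le K_0\eta^{j+1}|e|,
$$
where $K_0$ depends only on $\mathcal U$. Let $B=[I\ N_j]$, $z=(\xi_{[j]},w^1)$ and $g=(0,g_0)$. The constraint $w^1\circ H_1e\ge0$ gives $z\circ(B^\top\theta+g)\ge0$.

By (R2), all $j\times j$ minors of $B$ are nonzero. So Lemma 3 applies with one $\chi$ for all $j$ and all of $\mathcal U$. If $K\ge\chi\max(K_0,2)$, the hypothesis of (9) gives $\theta\neq0$ and $|g|\le|\theta|/\chi$. Lemma 3 and (8) then give its conclusion.

*Step 2: bounding the state by $\xi$.* Applying (9) with $j=b+1$ shows that, in all cases,
$$
|\xi(t)|\le K|\xi(t+1)|+K\eta|e(t)| .
$$
By (R3) and compactness, $\|e\|_n\le K\|\xi\|_n$. Iterating the preceding inequality yields
$$
\|e\|_n\le K^{n+1}|\xi(n)|+nK^{n+1}\eta\|e\|_n .
$$
Put $M_0=2K^{n+1}$ and require $nM_0\eta\le1$. Then
$$
|e(n)|\le M_0|\xi_{[b+1]}(n)|. \tag{10}
$$

A state that follows a zero state satisfies a better bound. If $e(t)=0$, then $e(t+1)=\Pi G_1w^1(t)$ and $Nw^1(t)=(0,\xi_{[b]}(t+1))$. Since $N$ is invertible and $K$ is large,
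$$
e(t)=0\quad\Longrightarrow\quad |e(t+1)|\le M_0|\xi_{[b]}(t+1)|. \tag{11}
$$

*Step 3: descent.* Put $M_i=K^{2i}M_0$ and require $K\eta M_d<1$. For $i\le d$ and $j\le b+1$, we have
$$
0<|e|\le M_i|\xi_{[j]}|\quad\Longrightarrow\quad 0<|e^+|\le M_{i+1}|\xi^+_{[j-s]}|. \tag{12}
$$
Indeed, the left side forces $j\ge1$ and implies the hypothesis of (9). Thus $\xi^+_{[j-s]}\ne0$, and so $e^+\neq0$. The upper bound follows from (7) and (9).

Suppose $e(n)\ne0$. Start from (10) and apply (12) $d+1$ times. The final index is $b+1-(d+1)s\le0$, which gives $0<|e(n+1+d)|\le0$. Hence $e(n)=0$.

Suppose next that $e(n+1)\ne0$. Start from (11) and apply (12) $d$ times. The final index is $b-ds\le0$, and we get the same contradiction. Thus Definition 2 holds with $T=n+1$. ∎

The following example shows the effect of tilting in closed form.

**Example 1.** Let $n=r=3$, $H=I$ and $\rho=\omega=0$. For continuous nondecreasing $f_i$, consider
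$$
\begin{aligned}
x_1^+&=x_3+2f_1(x_1)+f_2(x_2)+f_3(x_3),\\
x_2^+&=f_1(x_1)+f_3(x_3),\\
x_3^+&=f_1(x_1)+f_2(x_2)+f_3(x_3).
\end{aligned}
$$
The sensors $x_1,x_2$ are not $d$-determining for any $d$. They miss the error trajectory $e(t)=(-1)^t(0,0,1)$, $w(t)=(-1)^{t}(0,-1,0)$.

Now use $y_i=x_i-x_3+v_i$ for $i=1,2$, with $|v_i|\le\bar v$. Let $\hat x_3$ be the unique solution of
$$
\hat x_3+f_1(y_1+\hat x_3)+f_2(y_2+\hat x_3)=y_1^+-y_2^+,
$$
and put $\hat x_i=y_i+\hat x_3$ for $i=1,2$. The right side is within $2\bar v$ of $x_3+f_1(x_1)+f_2(x_2)$. If $\hat x_3>x_3+2\bar v$, monotonicity makes the left side too large. If $\hat x_3<x_3-2\bar v$, it is too small. So two sensors and one step of delay recover every coordinate to within $3\bar v$, however steep the three nonlinearities are.

## IV. A delayed estimator resilient to noise and sensor attacks

Suppose $p>2q$ and $\tilde C_S$ is $d$-determining for every set $S$ of $p-2q$ sensors. Take a common $T$ in Definition 2. To estimate $x(k)$, we use the window of times from $\max(k-T,0)$ to $k+d$. For any sequence $x'$ on this window, define
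$$
\begin{aligned}
\Phi_k(x')={}&\sum_t|x'(t+1)-Ax'(t)-Gf(Hx'(t))-\rho(t)|\\
&+\min_{\operatorname{card}(J)=p-q}\sum_t|y_J(t)-\tilde C_Jx'(t)|+\mathbf 1_{\{k<T\}}|x'(0)-\bar x| .
\end{aligned}
$$
The first sum runs over the transitions in the window and the second over its times. Since $f$ may be discontinuous, $\Phi_k$ need not have a minimizer. Following McShane's extension formula [19], we therefore set
$$
\hat x_i(k)=\inf_{x'}\big\{x'_i(k)+c_0\Phi_k(x')\big\},\qquad i=1,\dots,n. \tag{13}
$$

**Proposition 1.** *Under the hypothesis above and Assumption 1, (13) is a resilient estimator with delay $d$ for all sufficiently large $c_0$. The constant $c_0$ and the constants in (2) can be chosen independently of $f$.*

*Proof.* Take two sequences $x',x''$ on the window. Put $e=x'-x''$ and $w=f(Hx')-f(Hx'')$, so that $w(t)\circ He(t)\ge0$. The sets $J$ attaining the minima for $x'$ and $x''$ share a set $S$ of $p-2q$ sensors. Let $\Psi(e,w)$ collect the vectors $e(t+1)-Ae(t)-Gw(t)$ and $\tilde C_Se(t)$, and also $e(0)$ if $k<T$. Then
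$$
|\Psi(e,w)|\le\Phi_k(x')+\Phi_k(x'').
$$

The set of all pairs $(e,w)$ satisfying the sign constraints is a finite union of polyhedral cones. On this set, $\Psi(e,w)=0$ implies $e(k)=0$. For $k\ge T$ this is Definition 2. For $k<T$, first extend the trajectory backwards by zeros. Only finitely many cones, sets $S$ and window shapes occur. Hence Lemma 1 gives a $c_0$, independent of $f$ and $k$, such that
$$
|x'(k)-x''(k)|\le c_0\big(\Phi_k(x')+\Phi_k(x'')\big). \tag{14}
$$

Let $x$ be the true trajectory. By (14), every term in the infimum (13) is at least $x_i(k)-c_0\Phi_k(x)$. The choice $x'=x$ gives the term $x_i(k)+c_0\Phi_k(x)$. Thus $|\hat x(k)-x(k)|\le\sqrt n\,c_0\Phi_k(x)$. Choosing an attack-free $J$ gives
$$
\Phi_k(x)\le(T+d+1)\big(\|v\|_{k+d}+\|\omega\|_{k+d}\big)+\mathbf 1_{\{k<T\}}|x(0)-\bar x| .
$$
This proves (2) for any $\lambda\in(0,1)$. ∎

**Theorem 2.** *Let $n\ge r$, $q\ge0$ and $d\ge0$. For a generic plant there is a nonempty open set of matrices $\tilde C$ with*
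$$
p=2q+\left\lceil\frac{(d+1)r}{2d+1}\right\rceil
$$
*rows such that, for every $f$ satisfying Assumption 1, system (1) has a resilient estimator with delay $d$. The constants in (2) are independent of $f$. For $d=\lfloor(r-1)/2\rfloor$, the number of sensors is $2q+\lfloor r/2\rfloor+1$.*

*Proof.* Lemma 4 and Theorem 1 give a matrix $C_\eta$ with $m=p-2q$ rows such that all nearby matrices are $d$-determining. Let $U$ be a $p\times m$ Vandermonde matrix with distinct nodes, so that every $m$-row submatrix $U_S$ is invertible. If $\tilde C$ is close to $UC_\eta$, then $U_S^{-1}\tilde C_S$ is close to $C_\eta$ and has the same kernel as $\tilde C_S$. Proposition 1 applies.

For the last statement, write
$$
\frac{(d+1)r}{2d+1}=\frac r2+\frac{r}{2(2d+1)} .
$$
For the given $d$, the last term equals $1/2$ if $r$ is odd and lies in $(0,1]$ if $r$ is even. ∎

**Example 2.** For the plant of Example 1, use the four sensors $(x_1-x_3)+j(x_2-x_3)$, $j=1,\dots,4$. If any two of them vanish on consecutive states $e,e^+$ of an error trajectory, then $e_1=e_2=e_3$ and $e_3+w_1+w_2=0$. The sign constraints force $e=0$. So these four sensors tolerate one attack with delay one. For cubic nonlinearities, Proposition 2 below shows that three sensors cannot do this, and that zero delay requires at least five.

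## V. Limits on the number of sensors

A lower bound needs nonlinearities whose slopes actually vary.

**Assumption 2.** Each $f_i$ is continuously differentiable, and $f_i'$ takes every positive value.

The functions $z^3$ and $e^z$ satisfy both assumptions. The next lemma linearizes the indistinguishability argument of [1], [2].

**Lemma 5.** *Suppose $f$ is continuously differentiable and (1) has a resilient estimator with delay $d$. Let $S$ be a set of $\max(p-2q,0)$ sensors, and let each $D(t)$ be a value of the Jacobian of $f$. Then every solution of $e(t+1)=(A+GD(t)H)e(t)+\omega(t)$ satisfies*
$$
|e(k)|\le c\lambda^k|e(0)|+\gamma\big(\|\tilde C_Se\|_{k+d}+\|\omega\|_{k+d}\big). \tag{15}
$$

*Proof.* Since $H$ is onto, we can choose $x^*(t)$ so that $f$ has Jacobian $D(t)$ at $Hx^*(t)$. Choose $\rho$ to make $x^*$ an undisturbed trajectory. Let $x^\tau$ be the trajectory from $x^*(0)+\tau e(0)$ with disturbance $\tau\omega$. For each $t$, we have $x^\tau(t)=x^*(t)+\tau e(t)+o(\tau)$.

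Split $S^c$ into sets $W_1,W_2$ of size at most $q$. Give the estimator the guess $\bar x=x^*(0)$, the outputs of $x^*$ on $S\cup W_2$, and the outputs of $x^\tau$ on $W_1$. These data can come from $x^*$, without noise and with $W_1$ attacked. Hence $\hat x(k)=x^*(k)$. They can also come from $x^\tau$, with $W_2$ attacked and noise $\tilde C_S(x^*-x^\tau)$ on $S$. Apply (2) to this second case, divide by $\tau$, and let $\tau\downarrow0$. ∎

We first show that Theorem 2 needs both delay and monotonicity to go below $2q+r$.

**Proposition 2.** *Suppose (1) has a resilient estimator with delay $d$.*

1. *Under Assumption 2, $d\ge0$ and $(p-2q)(d+1)\ge r$.*
2. *If each $f_i$ is continuously differentiable and $f_i'$ takes every real value, then $p\ge2q+r$.*

*Proof.* Take $S$ as in Lemma 5.

For the first claim, suppose $\operatorname{card}(S)(d+1)<r$. Take $D(t)=\kappa I$ with $\kappa>0$, and $\omega=0$. The range of $H^\top$ has dimension $r$, so it contains a unit vector $e(0)$ with $\tilde C_Se(t)=0$ for $1\le t\le d+1$. At $k=1$, (15) gives
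$$
|(A+\kappa GH)e(0)|\le c+\gamma|\tilde C| .
$$
This fails for large $\kappa$, because $GH$ is injective on the range of $H^\top$.

For the second claim, suppose $\operatorname{card}(S)<r$. Then $\tilde C_S(zI-A)^{-1}G$ has a nonzero rational kernel vector. After multiplication by a power of $z$, it has an expansion $\sum_{t\ge0}w(t)z^{-t}$ with $w(0)\ne0$. The solution of $e^0(t+1)=Ae^0(t)+Gw(t)$ with $e^0(0)=0$ satisfies $\tilde C_Se^0\equiv0$.

Choose $h$ with $Hh=(1,\dots,1)^\top$, and put $e=e^0+\tau h$. For all but countably many $\tau$, no $He(t)$ has a zero entry. Then $w(t)=D(t)He(t)$ for a real diagonal $D(t)$. Lemma 5 applies with $\omega=\tau(h-Ah)$ and gives $|Gw(0)|=O(\tau)$. Letting $\tau\to0$ is a contradiction. ∎

The observer in [3] computes $\hat x(k+1)$ from outputs up to time $k$, so its delay is $-1$. The proof of the first claim uses no disturbance. It therefore shows that no gains make this observer input-to-state stable with a linear gain, uniformly in $\rho$, for cubic nonlinearities. Consistently with this, the matrix inequality of [3, Theorem 1], as printed, has a zero diagonal block for the increment of $f$, which forces $G=0$. The examples in [3] have bounded slopes and fall outside Assumption 2.

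The first bound of Proposition 2 is attained on an open set.

**Proposition 3.** *Let $n=r$, $d\ge0$ and $(p-2q)(d+1)\ge r$. There is a nonempty open set of $(A,G,H,\tilde C)$ on which a resilient estimator with delay $d$ exists for every $f$ satisfying Assumption 1.*

*Proof.* Let $\sigma^-(z)$ be the number of sign changes in $z$ after its zeros are deleted. Let $\sigma^+(z)$ be the largest number obtainable by assigning signs to its zeros. If all minors of $M$ are positive, then $\sigma^+(Mz)\le\sigma^-(z)$ for $z\ne0$ [20, Ch. 3].

Choose a $(p+r)\times r$ matrix $\begin{bmatrix}X\\G\end{bmatrix}$ with all minors positive. Set $A=G$, $H=I$ and $\tilde C=XG^{-1}$. We claim that, near this point, $\tilde C_S$ is $d$-determining with $T=0$ for every set $S$ of $p-2q$ sensors. Proposition 1 then completes the proof.

If the claim fails, there are systems converging to this point, a fixed $S$, and error trajectories on $[0,d]$ with zero output on $S$ and $e(0)\ne0$. In each system put $z=w+He$. Then $z\circ He\ge0$, $|z|\ge|He|$, and
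$$
e^+=Gz+(A-GH)e=Gz+o(|z|).
$$
So all $e(t)$ and $z(t)$ are nonzero far enough along the sequence. Normalize each of them and pass to limits $\hat e(t),\hat z(t)$. Put $\hat z(-1)=G^{-1}\hat e(0)$.

For $0\le t\le d$, the vector $\begin{bmatrix}X_S\\G\end{bmatrix}\hat z(t-1)$ is a positive multiple of $(0,\hat e(t))$. Hence
$$
p-2q+\sigma^+(\hat e(t))\le\sigma^-(\hat z(t-1)).
$$
For $0\le t<d$, the relation $\hat z(t)\circ\hat e(t)\ge0$ gives $\sigma^-(\hat z(t))\le\sigma^+(\hat e(t))$. Together these imply $(p-2q)(d+1)\le\sigma^-(\hat z(-1))\le r-1$, a contradiction. ∎

Thus $2q+1$ sensors suffice on some open sets of plants. We now show that other open sets require the full count in the last statement of Theorem 2. The difficulty is to exclude all sensor matrices at once, including those with many scales, such as (5).

**Lemma 6.** *Let $E_\nu\to E$ in $\mathbb R^{r\times r}$, and let $V_\nu\to V$ be subspaces of $\mathbb R^r$ of dimension $\ell\ge1$. At least one of the following holds.*

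- **(a)** *Along a subsequence, $E_\nu x_\nu=\Delta_\nu x_\nu$ for nonzero $x_\nu\in V_\nu$ and a bounded sequence of real diagonal matrices $\Delta_\nu$.*
- **(b)** *There are a set $J$ of $\ell$ indices, $j\in J$, and a nonzero $x\in V$ with $x_J=0$ and $(Ex)_{J\setminus\{j\}}=0$.*

*Proof.* Passing to subsequences, we maintain an index set $J$ and subspaces $X_\nu\subset V_\nu$ of dimension $\ell-\operatorname{card}(J)\ge1$ converging to a subspace $X$. We require that $(E_\nu x)_J=0$ on $X_\nu$ and $x_J=0$ on $X$. Start with $J=\emptyset$ and $X_\nu=V_\nu$.

Suppose no coordinate outside $J$ vanishes identically on $X$. Choose $x\in X$ with all these coordinates nonzero, and $x_\nu\in X_\nu$ converging to $x$. Let the $i$th diagonal entry of $\Delta_\nu$ be $0$ for $i\in J$, and $(E_\nu x_\nu)_i/(x_\nu)_i$ otherwise. This gives (a).

Otherwise, some coordinate $j\notin J$ vanishes on $X$. If $\operatorname{card}(J)=\ell-1$, then $J\cup\{j\}$ gives (b). If not, replace $X_\nu$ by a subspace of codimension one on which $(E_\nu x)_j=0$, add $j$ to $J$, and repeat. ∎

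**Theorem 3.** *For every $n\ge r$ there is a nonempty open set of plants with the following property. If $f$ satisfies Assumption 2 and (1) has a resilient estimator for some $\tilde C$ and some delay, then $p\ge2q+\lceil r/2\rceil$. If $n=r$, the set can be chosen so that $p\ge2q+\lfloor r/2\rfloor+1$.*

*Proof.* Call $C$ *blind* if, for some positive diagonal $D$, the matrix $A+GDH$ has an eigenvector in $\ker C$ with a real eigenvalue of modulus greater than one. By (15) with $\omega=0$, a blind $\tilde C_S$ excludes every delay. We find open sets of plants on which every matrix with too few rows is blind.

*Part 1: fewer than $r/2$ rows.* Fix $E\in\mathbb R^{r\times r}$ with no zero minor. Let $\mathcal O_\nu$ be the set of plants for which $2I-A$ and $Z=H(2I-A)^{-1}G$ are invertible and
$$
|Z^{-1}-\nu I-E|<1/\nu .
$$
This set is open. It is nonempty for large integers $\nu$: take $A=0$, $H=[I\ 0]$ and $G=2H^\top(\nu I+E)^{-1}$.

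Suppose every such $\mathcal O_\nu$ contains a plant with a matrix $C_\nu$ that has fewer than $r/2$ rows and is not blind. Put $\ell=\lfloor r/2\rfloor+1$ and $E_\nu=Z_\nu^{-1}-\nu I$. Choose $\ell$-dimensional subspaces
$$
V_\nu\subset Z_\nu\ker\big(C_\nu(2I-A_\nu)^{-1}G_\nu\big),
$$
and pass to a convergent subsequence.

Alternative (b) of Lemma 6 is impossible. Indeed, $E_{J\setminus\{j\},J^c}$ has $\ell-1$ rows and $r-\ell\le\ell-1$ columns, so it is injective. Hence (a) holds, and $D=\nu I+\Delta_\nu$ is positive for large $\nu$. Put $w=Z_\nu^{-1}x_\nu=Dx_\nu$ and $e=(2I-A_\nu)^{-1}G_\nu w$. Then
$$
H_\nu e=x_\nu\ne0,\qquad C_\nu e=0,\qquad (A_\nu+G_\nu DH_\nu)e=2e .
$$
So $C_\nu$ is blind, a contradiction. This proves the first statement, and also the second for odd $r$.

*Part 2: a pencil for $n=r=2\ell$.* Let $E(\mu)=E_0+\mu F$. For a set $J$ of $\ell$ indices, put $Q_J(\mu)=E(\mu)_{J,J^c}$. For $j\in J$, let $u_{J,j}(\mu)$ be the column of the adjugate of $Q_J(\mu)$ that corresponds to row $j$. Whenever it is nonzero, this vector spans the kernel of $E(\mu)_{J\setminus\{j\},J^c}$.

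We choose $E_0$ and an invertible $F$ such that, for all $J$ and $j\in J$:

- **(i)** the entries of $u_{J,j}$ are linearly independent polynomials;
- **(ii)** none of them shares a root with $\det Q_J$;
- **(iii)** $\det Q_J$ has a simple real root $\mu_J$ with $|\mu_J|>1$.

Conditions (i) and (ii) hold generically. To see this for a fixed $J$, take $Q_J(\mu)=\mu I-\Sigma$, where $\Sigma$ is a cyclic permutation matrix. Its determinant is $\mu^\ell-1$, and each column of its adjugate lists $1,\mu,\dots,\mu^{\ell-1}$ in some order. So the relevant coefficient determinants and resultants are nonzero polynomials in $(E_0,F)$.

Condition (iii) holds for all $J$ on a nonempty open set. Take $E_0$ generic and all entries of $F$ equal to $\tau$. Then $\det Q_J(\mu)=\alpha_J+\tau\beta_J\mu$ with $\alpha_J\beta_J\ne0$. For small $\tau>0$, all the roots have modulus greater than one. Simple real roots persist under perturbation, so the required $E_0$ and $F$ exist.

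*Part 3: at most $\ell$ rows for $n=r=2\ell$.* Now let $\mathcal O_\nu$ be the nonempty open set of plants with
$$
|(HG)^{-1}-F|+|G^{-1}AH^{-1}+\nu I+E_0|<1/\nu .
$$
Suppose each $\mathcal O_\nu$ contains a plant with a matrix $C_\nu$ that has at most $\ell$ rows and is not blind. Write
$$
G_\nu^{-1}(\mu I-A_\nu)H_\nu^{-1}=\nu I+E_\nu(\mu).
$$
Then $E_\nu(\mu)\to E(\mu)$ coefficientwise. Choose $\ell$-dimensional subspaces $V_\nu\subset H_\nu\ker C_\nu$, and pass to a subsequence with $V_\nu\to V$.

No subsequence can satisfy
$$
E_\nu(\mu_\nu)x_\nu=\Delta_\nu x_\nu,\qquad 0\ne x_\nu\in V_\nu,\qquad \mu_\nu\in\mathbb R,\quad|\mu_\nu|>1, \tag{16}
$$
with bounded diagonal $\Delta_\nu$. Otherwise, $e=H_\nu^{-1}x_\nu$ and $D=\nu I+\Delta_\nu$ would show that $C_\nu$ is blind for large $\nu$.

Lemma 6 therefore gives alternative (b) for $E(\mu)$ at every $\mu>1$. Some pair $(J,j)$ occurs for infinitely many $\mu$. Thus $V$ contains $u_{J,j}(\mu)$, extended by zeros on $J$, for infinitely many $\mu$. By (i), these vectors span $\{x:x_J=0\}$. This space has dimension $\ell$, so it equals $V$. Consequently, for large $\nu$,
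$$
V_\nu=\{x:x_J=Y_\nu x_{J^c}\},\qquad Y_\nu\to0 .
$$

The pencil $E_\nu(\mu)_{J,J^c}+E_\nu(\mu)_{J,J}Y_\nu$ converges to $Q_J(\mu)$. By (iii), it is singular at real points $\mu_\nu\to\mu_J$. Along a subsequence, unit null vectors at these points converge to a multiple of $u_{J,j}(\mu_J)$, which has no zero entry by (ii). They define $x_\nu\in V_\nu$ with $(E_\nu(\mu_\nu)x_\nu)_J=0$. These vectors are bounded, and their coordinates outside $J$ are bounded away from zero. Dividing coordinatewise, as in Lemma 6, gives (16). This contradiction completes the proof. ∎

**Corollary 1.** *Let $f$ satisfy Assumptions 1 and 2. Consider the least $p$ such that, for every $n\ge r$, almost every plant admits $p$ sensors and a resilient estimator. If any finite delay is allowed, then*
$$
p=2q+\lfloor r/2\rfloor+1 .
$$
*If the delay must be zero, then $p=2q+r$.*

*Proof.* Theorem 2 gives both upper bounds. The lower bounds are Theorem 3 with $n=r$ and Proposition 2 with $d=0$. ∎

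## VI. Conclusion

For generic discrete-time Lur'e plants with freely designed linear sensors, monotonicity and a finite delay together reduce the sufficient number of sensors from $2q+r$ to $2q+\lfloor r/2\rfloor+1$. The sensors are given by an explicit formula and tolerate small perturbations. One design serves all nondecreasing nonlinearities with the same noise gain. For nonlinearities such as cubics, an open set of plants of order $r$ shows that this count cannot be lowered.

We have not determined the best generic count for every fixed delay $d\ge1$. For a fixed order $n>r$, even $r$ and unrestricted delay, our upper and lower bounds differ by one sensor. The smallest achievable noise gain and an efficient evaluation of (13) also remain open.
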